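# Local Chebyshev acceleration of truncated Newton eigensolvers by residual-based BFGS preconditioners

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In the DACG-Newton eigensolver of Bergamaschi and Martínez, each correction equation receives a limited number $\ell$ of PCG iterations. The preconditioner is then modified by a BFGS formula in which the old residual replaces the difference of two residuals. When PCG stops far from convergence this formula violates the secant equation, yet this is where it is observed to help most. We ask how much of the speed lost by restarting PCG it recovers.

We prove that $K\le \ell/2$ Newton steps have the worst-case convergence of $K\ell$ uninterrupted PCG iterations, up to an absolute constant in the exponent. We assume exact arithmetic and deflation, an initial preconditioned spectrum in a suitably normalized interval $[\mu,L]$, and $8L\le\ell\le\sqrt\kappa$ with $\kappa=L/\mu$. The initial eigenvalue error must be at most $10^{-6}/(K^2L)$ times the gap.

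If the stored pairs are discarded every $K$ steps, and the spectral bounds hold at each reset, one digit costs $O(\kappa/(K\ell)+\sqrt\kappa)$ inner iterations, independently of the matrix size. Without the update it can cost order $\kappa/\ell$, even when the preconditioner is the exact inverse of the matrix.

**Keywords:** Eigenvalues, truncated Newton method, BFGS update, restarted Conjugate Gradient, Chebyshev rate.

## 1. INTRODUCTION

The leftmost eigenpairs of a large symmetric positive definite (SPD) matrix $A$ can be computed by refining rough approximations with Newton's method on the unit sphere. Bergamaschi and Martínez [1, 2] solve the correction equations by the Preconditioned Conjugate Gradient (PCG) method, capped at 20 or 30 iterations. They accelerate it by a tuned spectral preconditioner and by a BFGS update after each Newton step.

One experiment in [1] separates the two devices. For the matrix FINAN512, whose small eigenvalues are clustered, a fixed preconditioner needs 13780 inner iterations in 704 Newton steps, so that PCG runs close to its cap on average. Tuning lowers the count to 9075. Five BFGS pairs, without tuning, lower it to 1300 [1, Table VIII].

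The existing analysis does not cover this regime. In [2] the secant vector $r_{k+1}-r_k$ is replaced by $-r_k$ on the ground that $\|r_{k+1}\|\ll\|r_k\|$, and bounded deterioration is proved for exactly solved correction equations. When the cap is active the two residuals may have the same size. Moreover, a bound on the condition numbers of varying preconditioners does not by itself imply acceleration [3]. We therefore ask: *how much of the Krylov space discarded at each restart is recovered by one residual-based BFGS pair?*

Quasi-Newton preconditioning of truncated Newton methods goes back to Nash [4] and was developed in [5, 6] with true secant pairs. For a fixed matrix, the true secant update keeps later corrections conjugate to earlier ones, in the spirit of the nested Krylov methods of de Sturler [7]. The residual-based update does not have this property.

The explicit BFGS rates of Rodomanov and Nesterov [8] also rely on the secant equation, and their superlinear phase starts after a number of steps that grows with the dimension. Among eigensolvers, EPIC [9] is provably accelerated. It uses spectral estimates as parameters, and its analysis needs a neighborhood that shrinks as the preconditioner worsens. Momentum versions of a restarted Krylov eigensolver are shown to converge in [10], with numerical evidence of the speed-up. We know of no accelerated rate for the update of [1, 2].

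We prove that, under the local assumptions of Section 4 and for $K\le\ell/2$, $8L\le\ell\le\sqrt\kappa$, the eigenvalue errors satisfy
$$
\varepsilon_K\le\varepsilon_0\exp\Big(-\tfrac1{84}\min\{x,x^2\}\Big),\qquad x=\frac{K\ell}{\sqrt\kappa}.
$$
Only the constant can be improved. Thus the update raises the effective restart length from $\ell$ to order $K\ell$, and the algorithm needs no spectral estimates to do so. The proof follows the quantity $1/\big(r^\top(J+\nu P^{-1})^{-1}r\big)$ at one positive and one negative shift $\nu$. The violation of the secant equation enters it through a single explicit term.

The paper is organized as follows. Section 2 recalls the method. Section 3 analyzes one update for a fixed matrix, and Section 4 proves the main theorem for the Newton iteration. Section 5 derives the cost and states the scope of the result. Section 6 gives matching lower bounds, and Section 7 concludes.

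## 2. THE TRUNCATED NEWTON METHOD WITH BFGS PRECONDITIONER

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $v_i$. We seek $\lambda_j$, where $\lambda_j<\lambda_{j+1}$. We assume that $v_1,\dots,v_{j-1}$ are known exactly and that the starting vector is orthogonal to them. The iteration then takes place in their orthogonal complement. After compressing $A$ and the initial SPD preconditioner $\hat P_0$ to that space, we may take $j=1$ in all proofs. We write $\|x\|_M^2=x^\top Mx$.

### 2.1. The Newton step

For a unit vector $u_k$ set
$$
\theta_k=u_k^\top Au_k,\qquad g_k=-r_k=\theta_ku_k-Au_k,\qquad \Pi_k=I-u_ku_k^\top,
$$
$$
J_k=\Pi_k(A-\theta_kI)\Pi_k,\qquad P_k=\Pi_k\hat P_k\Pi_k .
$$
Inverses and eigenvalues involving $J_k$ and $P_k$ refer to the subspace $u_k^\perp$.

The correction $s_k$ is the result of $\ell$ PCG iterations on $J_ks=g_k$, started from zero and preconditioned by $P_k$. Fewer iterations are made only if the system is solved exactly. Then
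$$
u_{k+1}=\frac{u_k+s_k}{\|u_k+s_k\|}.
$$
If $g_k=0$ the process stops, and all later iterates are taken equal to $u_k$.

### 2.2. The update

With $\sigma_k=s_k^\top g_k$, the update of [1, 2] is
$$
\hat P_{k+1}=\frac{s_ks_k^\top}{\sigma_k}+\Big(I-\frac{s_kg_k^\top}{\sigma_k}\Big)\hat P_k\Big(I-\frac{g_ks_k^\top}{\sigma_k}\Big). \tag{1}
$$
It preserves positive definiteness when $\sigma_k>0$. We call $K$ consecutive steps starting from $\hat P_0$ a *sweep*. A sweep uses $k_{\max}=K-1$ stored pairs.

## 3. ONE UPDATE FOR A FIXED MATRIX

In this section $J$ and $P$ are SPD, $B=P^{-1}$ and $g\neq0$. Let $s$ be the result of $\ell$ PCG iterations on $Js=g$, and put $g'=g-Js$. The vector $g'$ is orthogonal to the Krylov space $\mathcal K=\mathcal K_\ell(PJ,Pg)$, so that
$$
g'^\top s=0,\qquad g'^\top Pg=0,\qquad \sigma:=s^\top g=s^\top Js .
$$
Let $P_+$ be the update (1) of $P$ and $B_+=P_+^{-1}$. The inverse and direct BFGS formulas read
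$$
\|x\|_{P_+}^2=\Big\|x-\frac{s^\top x}{\sigma}g\Big\|_P^2+\frac{(s^\top x)^2}{\sigma},\qquad
\|x\|_{B_+}^2=\min_\tau\|x-\tau s\|_B^2+\frac{(g^\top x)^2}{\sigma}. \tag{2}
$$
We denote by $\beta_1\ge\beta_2\ge\dots$ the eigenvalues of a preconditioned matrix, padded with zeros beyond its order, and by $\beta_{\min}$ its smallest actual eigenvalue.

**Lemma 3.1**
For all $i,r\ge1$,
$$
\beta_{i+1}(P_+J)\le\beta_i(PJ),\qquad \sum_{i\le r}\beta_i(P_+J)\le 1+\sum_{i\le r+1}\beta_i(PJ).
$$

*Proof*
By (2), the quadratic forms of $P$ and $P_+$ agree on $s^\perp$. The Courant–Fischer theorem gives the first inequality, and also $\beta_{i+1}(PJ)\le\beta_i(P_+J)$. Since $g^\top PJs=g^\top Pg$, formula (1) yields
$$
\operatorname{tr}(P_+J)=\operatorname{tr}(PJ)+1-g^\top Pg/\sigma\le \operatorname{tr}(PJ)+1 .
$$
Subtracting $\sum_{i>r}\beta_i(P_+J)\ge\sum_{i>r+1}\beta_i(PJ)$ proves the second inequality. ∎

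### 3.1. Shifted systems

For $\nu>-\beta_{\min}(PJ)$ the matrix $J_\nu=J+\nu B$ is SPD. Define
$$
F(\nu)=g^\top J_\nu^{-1}g,\qquad Z(\nu)=\frac1{F(\nu)}=\min\{x^\top J_\nu x:\ g^\top x=1\}. \tag{3}
$$
We use two classical tools: the link between CG and Gauss quadrature [11], and the collinearity of the residuals of shifted systems [12].

Suppose that $g'\ne0$. Then $g'=p(JP)g$ with $p(t)=\prod_{i=1}^\ell(1-t/\zeta_i)$, where the $\zeta_i\ge\beta_{\min}(PJ)$ are the Ritz values of the pencil $(J,B)$ on $\mathcal K$. Let $s_\nu\in\mathcal K$ be the Galerkin solution of $J_\nu x=g$. Then
$$
\sigma_\nu:=g^\top s_\nu=\sum_i\frac{w_i}{\zeta_i+\nu},\qquad J_\nu s_\nu=g-zg',\qquad z=\frac1{p(-\nu)}, \tag{4}
$$
with weights $w_i\ge0$ independent of $\nu$. The first formula is the expansion in Ritz vectors, and gives $\sigma$ at $\nu=0$. The second holds because $1-p(t)/p(-\nu)$ is divisible by $t+\nu$ and $g'\perp\mathcal K$.

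In the $J_\nu^{-1}$ inner product, the vectors $g-zg'$ and $g'$ are orthogonal. Their squared norms are $\sigma_\nu$ and $(F(\nu)-\sigma_\nu)/z^2$. Bessel's inequality therefore gives
$$
\|x\|_{J_\nu}^2\ge\frac{\big((g-zg')^\top x\big)^2}{\sigma_\nu}+\frac{z^2(g'^\top x)^2}{F(\nu)-\sigma_\nu}. \tag{5}
$$

**Lemma 3.2**
Let $g'\neq0$, $\nu\ne0$ and $\nu>-\min\{1,\beta_{\min}(PJ)\}$. Then $J+\nu B_+\succeq W(\nu)\,g'g'^\top$, where
$$
W(\nu)=\frac{z^2}{F(\nu)-\sigma_\nu}-\frac{(1-z)^2}{\sigma-\sigma_\nu}+\frac{\nu}{(1+\nu)\sigma}. \tag{6}
$$

*Proof*
By homogeneity and continuity it is enough to test vectors with $g'^\top x=1$. Write $x=y+\rho s$ with $y^\top Js=0$. Then $g^\top y=g'^\top y=1$, and (2) gives
$$
x^\top(J+\nu B_+)x=\Big[\|y\|_J^2+\nu\min_\tau\|y-\tau s\|_B^2\Big]+\Big[\rho^2\sigma+\frac{\nu(1+\rho\sigma)^2}{\sigma}\Big].
$$
Since $\nu>-1$, the minimum of the second bracket over $\rho$ is the last term of (6).

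The first bracket equals $\min_\tau\varphi(\tau)$ if $\nu>0$ and $\max_\tau\varphi(\tau)$ if $\nu<0$, where $\varphi(\tau)=\|y-\tau s\|_{J_\nu}^2-\tau^2\sigma$. By (5),
$$
\varphi(\tau)\ge\frac{z^2}{F(\nu)-\sigma_\nu}+\frac{(1-z-\tau\sigma)^2}{\sigma_\nu}-\tau^2\sigma .
$$
The right-hand side is a quadratic in $\tau$ whose leading coefficient $\sigma(\sigma-\sigma_\nu)/\sigma_\nu$ has the sign of $\nu$. Its stationary value is the sum of the first two terms of (6). This value is its minimum for $\nu>0$ and its maximum for $\nu<0$. In both cases it bounds the first bracket from below. ∎

The last term of (6) is the only trace of the use of $g$ instead of $Js$ in the update. We now bound the middle term. Set
$$
q=\sum_i\frac1{\zeta_i},\qquad S=\sum_i\frac{w_i}{\zeta_i^2},\qquad G=\frac{q^2}{S}.
$$

**Lemma 3.3**
Under the hypotheses of Lemma 3.2,
$$
G\ge\frac q\sigma,\qquad \frac{(1-z)^2}{\sigma-\sigma_\nu}\le\nu G. \tag{7}
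$$
If $\nu>0$, then also
$$
\frac1{\sigma_\nu}-\frac1\sigma\le\nu G. \tag{8}
$$

*Proof*
From $1/\zeta_i\le q$ we get $S\le q\sigma$, which is the first claim. By (4),
$$
\sigma-\sigma_\nu=\nu\sum_i \frac{w_i}{\zeta_i(\zeta_i+\nu)} .
$$

Let $\nu>0$. Then $\zeta_i+\nu\le\zeta_i(1+\nu q)$. This gives $\sigma_\nu\ge\sigma/(1+\nu q)$, hence (8). It also gives $\sigma-\sigma_\nu\ge\nu S/(1+\nu q)$. Moreover
$$
0<1-z\le1-e^{-\nu q}\le\frac{\nu q}{1+\nu q/2}\le\frac{\nu q}{\sqrt{1+\nu q}},
$$
and (7) follows.

Let $\nu<0$. Every factor of $z=\prod_i\zeta_i/(\zeta_i+\nu)$ exceeds one, so $0<\sigma_\nu-\sigma\le|\nu|zS$. Also $\log z\ge|\nu|q$, whence $(z-1)^2/z\ge(\log z)^2\ge\nu^2q^2$. Therefore $(z-1)^2/(\sigma_\nu-\sigma)\ge|\nu|G$, which is (7). ∎

### 3.2. A potential with two shifts

For $0<\bar\mu<\beta_{\min}(PJ)$ and $\nu>0$ define
$$
\Psi(J,P,g)=\frac{Z(-\bar\mu)}{\bar\mu}+\frac{Z(\nu)}{4\nu}.
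$$
Let $E=g^\top J^{-1}g$ and insert $x=J^{-1}g/E$ in (3) for both shifts. The terms containing $\|x\|_B^2$ have total coefficient $-3/4$, so
$$
0<\Psi(J,P,g)\le\Big(\frac1{\bar\mu}+\frac1{4\nu}\Big)\frac1E. \tag{9}
$$
The next lemma shows that the less progress $\sigma$ a step makes, the more it raises $\Psi$.

**Lemma 3.4**
Let $d$ be an integer with $0<2\Lambda\le d\le\ell$. Suppose that at most $\ell-d$ eigenvalues of $PJ$ exceed $\Lambda$.

(i) $\beta_{\min}(P_+J)\ge\min\{\beta_{\min}(PJ),\tfrac12\}$.

(ii) If $g'\ne0$, $0<\bar\mu<\min\{\beta_{\min}(PJ),\tfrac12\}$ and $\nu=\Lambda/(2d^2)$, then
$$
\Psi(J,P_+,g')\ge\Psi(J,P,g)+\Big(\frac{d^2}{2\Lambda}-2\Big)\frac1\sigma .
$$

*Proof*
If $g'=0$, write $x=y+\rho s$ with $y^\top Js=0$. By (2), $\|x\|_{B_+}^2\le\|y\|_B^2+\rho^2\sigma$, while $\|x\|_J^2=\|y\|_J^2+\rho^2\sigma$. This proves (i) in that case.

Let $g'\neq0$. By interlacing, at least $d$ Ritz values are at most $\Lambda$. Hence $q\ge2$ and $G\ge2/\sigma$. For a negative shift $z>1$, so (6) and (7) give
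$$
W(-\bar\mu)\ge Z(-\bar\mu)+\bar\mu\Big(G-\frac2\sigma\Big)>0. \tag{10}
$$
By Lemma 3.2, $J\succeq\bar\mu B_+$ for every $\bar\mu$ in the stated range. This proves (i).

Now take $\nu=\Lambda/(2d^2)$ and write $F=F(\nu)$. The number $F-\sigma_\nu$ is the squared energy error of the Galerkin solution $s_\nu$. We bound it by the usual treatment of large outliers [13]. With $T_d$ the Chebyshev polynomial and $\beta_i=\beta_i(PJ)$, let
$$
\pi(t)=\frac{T_d(1-2t/\Lambda)}{T_d(1+2\nu/\Lambda)}\prod_{\beta_i>\Lambda}\frac{\beta_i-t}{\beta_i+\nu}.
$$
Its degree is at most $\ell$, and $\pi(-\nu)=1$. Since $T_d(1+2\nu/\Lambda)\ge1+2d^2\nu/\Lambda=2$, we have $|\pi|\le1/2$ on the spectrum of $PJ$. Hence $F-\sigma_\nu\le F/4$, and so
$$
F-\sigma_\nu\le\sigma_\nu/3\le\sigma/3. \tag{11}
$$

Bound one half of $4\nu G$ from below by (7) and the other half by (8). Drop the last term of (6), and use $Z(\nu)\le1/\sigma_\nu$. We obtain
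$$
\begin{aligned}
4\nu G+W(\nu)-Z(\nu)&\ge\frac1{\sigma_\nu}+\frac{(1-z)^2}{\sigma-\sigma_\nu}+\frac{z^2}{F-\sigma_\nu}-\frac2\sigma\\
&\ge\frac4{\sigma+F-\sigma_\nu}-\frac2\sigma\ \ge\ \frac1\sigma ,
\end{aligned} \tag{12}
$$
by the Cauchy–Schwarz inequality and (11).

By Lemma 3.2 and (3), the function $Z$ of the triple $(J,P_+,g')$ is at least $W$ at both shifts. Divide (10) by $\bar\mu$, divide (12) by $4\nu$, and add. The terms in $G$ cancel, and (ii) follows. ∎

**Remark 3.1**
Some lower bound on $\ell$ is necessary. Take $\ell=1$, $P=I$, $J=\operatorname{diag}(\mu,2-\mu)$ with $0<\mu<1$, and $g=(1,1)^\top$. Then $s=g$, $P_+=I$ and $g'=(1-\mu)(1,-1)^\top$. The method remains worst-case steepest descent forever, whereas the true secant update would terminate in two steps.

## 4. ACCELERATION OF THE NEWTON PHASE

Lemmas 4.1 and 4.2 compare a Newton step with the step of Section 3. Theorem 4.1 then gives the convergence rate.

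**Assumptions and notation**

* *Notation.* We set $\gamma=\lambda_{j+1}-\lambda_j$, $\varepsilon_k=\theta_k-\lambda_j$, $\delta=\varepsilon_0/\gamma$ and $\gamma'=\gamma-2\varepsilon_0$. Further, $E_k=g_k^\top J_k^{-1}g_k$ and $\omega_k=\sqrt{\sigma_k/\gamma'}$.

* *Assumptions.* We consider one sweep of $K$ steps and suppose that
$$
\operatorname{spec}(P_0J_0)\subset[\mu,L],\qquad 0<\mu\le\tfrac12,\qquad L\ge\max\{1,\ \gamma\,u_0^\top\hat P_0u_0\}, \tag{A.1}
$$
$$
d:=\ell-K+1\ge4L, \tag{A.2}
$$
$$
\delta\le\frac{10^{-6}}{K^2L}. \tag{A.3}
$$

* We write $\kappa=L/\mu$. Condition (A.3) involves neither $\mu$ nor $n$.

**Lemma 4.1**
The errors $\varepsilon_k$ are nonincreasing, $J_k\succeq\gamma'I$ on $u_k^\perp$, and
$$
\varepsilon_k\le E_k\le2\delta\gamma',\qquad \sigma_k\le(1+2\delta)(\varepsilon_k-\varepsilon_{k+1}),\qquad \sum_k\omega_k^2\le2\delta. \tag{13}
$$

*Proof*
For a unit vector $x\perp u_k$ we have $x^\top Ax+\theta_k\ge\lambda_1+\lambda_2$. Hence $J_k\succeq(\gamma-2\varepsilon_k)I$, as in [14, Lemma 3.1]. For every $x\perp u_k$,
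$$
(u_k+x)^\top(A-\theta_kI)(u_k+x)=x^\top J_kx-2g_k^\top x. \tag{14}
$$
Taking $x=s_k$ gives
$$
\varepsilon_k-\varepsilon_{k+1}=\frac{\sigma_k}{1+\|s_k\|^2}. \tag{15}
$$
The first two claims follow by induction.

The right-hand side of (14) has minimum $-E_k$. The choice $u_k+x=v_1/(u_k^\top v_1)$ shows that $E_k\ge\varepsilon_k$. The choice $x=J_k^{-1}g_k$ shows that $E_k\le\varepsilon_k(1+E_k/\gamma')$, so $E_k/\gamma'\le\delta/(1-3\delta)\le2\delta$.

Consequently $\|s_k\|^2\le\omega_k^2\le E_k/\gamma'\le2\delta$, and (15) gives the bound on $\sigma_k$. Summation yields $\sum\omega_k^2\le(1+2\delta)\delta/(1-2\delta)\le2\delta$. ∎

To compare consecutive steps, fix $k$ and use the notation of Section 3 on $u_k^\perp$, with $(J,P,g)=(J_k,P_k,g_k)$. The map
$$
Xx=x-(s^\top x)u_k
$$
sends $u_k^\perp$ onto $u_{k+1}^\perp$, and its inverse is the restriction of $\Pi_k$. On $u_k^\perp$ define
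$$
\tilde J=X^{-1}J_{k+1}X^{-\top}=\Pi_kJ_{k+1}\Pi_k,\qquad \tilde P=X^\top P_{k+1}X,\qquad \tilde g=\Pi_kg_{k+1}.
$$
This is a change of variables. Hence $(\tilde J,\tilde P,\tilde g)$ and $(J_{k+1},P_{k+1},g_{k+1})$ have the same preconditioned eigenvalues and the same function $F$.

Put $\eta_k=3\sqrt L\,\omega_k$. By (13) and (A.3),
$$
\sum_{k<K}\omega_k\le\sqrt{2K\delta}\le\frac{\sqrt2\cdot10^{-3}}{\sqrt{KL}},\qquad \sum_{k<K}\eta_k\le0.0043. \tag{16}
$$

**Lemma 4.2**
For $k<K$, with $c=(1+\|s\|^2)^{-1/2}$,
$$
\tilde g=c\,(g'-c^2\sigma s),\qquad \|\sigma s\|_{J^{-1}}\le\omega_k^2\sqrt\sigma, \tag{17}
$$
$$
e^{-\eta_k}J\preceq\tilde J\preceq e^{\eta_k}J,\qquad e^{-\eta_k}P_+\preceq\tilde P\preceq e^{\eta_k}P_+ . \tag{18}
$$
For $k\le K$, at most $k$ eigenvalues of $P_kJ_k$ exceed $1.01L$, and $\beta_{\min}(P_kJ_k)\ge0.99\mu$.

*Proof*
By (15), $\theta_{k+1}=\theta_k-c^2\sigma$. Also $\Pi_k(A-\theta_kI)(u_k+s)=-g'$. These two facts give the formula for $\tilde g$. The bound in (17) follows from $\|s\|_{J^{-1}}\le\omega_k/\sqrt{\gamma'}$.

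From $J_{k+1}=A-\theta_{k+1}I+u_{k+1}g_{k+1}^\top+g_{k+1}u_{k+1}^\top$ we get
$$
\tilde J-J=c^2\sigma I+c\,(s\tilde g^\top+\tilde gs^\top).
$$
By (17), $\|\tilde g\|_{J^{-1}}\le2\sqrt{E_k}$. Hence, using (13),
$$
|x^\top(\tilde J-J)x|\le\big(\omega_k^2+4\omega_k\sqrt{2\delta}\big)\|x\|_J^2\le\omega_k\|x\|_J^2 .
$$
This proves the first half of (18).

Let $h_k=\sqrt{\gamma'}\,\|u_k\|_{\hat P_k}$, so that $h_0\le\sqrt L$ by (A.1). Since $s\perp u_k$, formula (1) gives $\|u_k\|_{\hat P_{k+1}}=\|u_k\|_{\hat P_k}$. For $x\perp u_k$ it gives $\|x\|_{\hat P_{k+1}}=\|x\|_{P_+}\ge|s^\top x|/\sqrt\sigma$. By the triangle inequality,
$$
\big|\,\|x\|_{\tilde P}-\|x\|_{P_+}\big|\le h_k\omega_k\|x\|_{P_+},\qquad h_{k+1}\le h_k+\omega_k\sqrt{\beta_1(P_+J)}. \tag{19}
$$

We prove by induction that $h_k\le1.1\sqrt L$. Assume this up to index $k$. Then (19) gives the second half of (18) up to that index. The passage from $P_+J$ to $\tilde P\tilde J$ at step $i\le k$ therefore changes each eigenvalue by a factor between $e^{-2\eta_i}$ and $e^{2\eta_i}$. By (16), the accumulated factors lie in $[0.99,1.01]$.

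Repeated use of the second inequality of Lemma 3.1 now shows that, at every step $i\le k$,
$$
\beta_1(P_+J)\le1.01\big(i+1+(i+2)L\big)\le4KL .
$$
By (19) and (16),
$$
h_{k+1}\le\sqrt L+2\sqrt{KL}\sum_{i\le k}\omega_i\le1.1\sqrt L .
$$
This closes the induction and proves (18).

The first inequality of Lemma 3.1 gives $\beta_{k+1}(P_kJ_k)\le1.01L$. Since $\ell-d=K-1$, assumption (A.2) allows us to apply Lemma 3.4(i) with $\Lambda=1.01L$ at each step $k<K$. Together with (18), this gives the lower bound on $\beta_{\min}$. ∎

**Theorem 4.1**
Under assumptions (A.1)–(A.3), for all integers $a\ge0$ and $t\ge1$ with $a+t\le K$,
$$
\varepsilon_{a+t}\le\Big(1+\frac{t^2d^2}{4(\kappa+d^2)}\Big)^{-1}\varepsilon_a. \tag{20}
$$

*Proof*
Set
$$
b=a+t,\qquad R=1+\kappa/d^2,\qquad \Lambda=1.01L,\qquad \bar\mu=0.9\mu,\qquad \nu=\Lambda/(2d^2).
$$
Suppose that (20) fails. Then $\varepsilon_b>0$, and (13) gives
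$$
\sum_{k=a}^{b-1}\sigma_k\le\frac{1.01\,t^2\varepsilon_b}{4R}. \tag{21}
$$

Fix $k$ with $a\le k<b$ and a shift $\chi\in\{-\bar\mu,\nu\}$. Let
$$
M=J+\chi B_+,\qquad \tilde M=\tilde J+\chi\tilde P^{-1},\qquad \tilde F=\tilde g^\top\tilde M^{-1}\tilde g .
$$
Lemmas 3.4(i) and 4.2 give $\bar\mu B_+\preceq\frac{10}{11}J$. Hence $J\preceq11M$ and $J+|\chi|B_+\preceq21M$. By (18) and $\eta_k\le0.0043$,
$$
\tilde M\succeq\big(1-21(e^{\eta_k}-1)\big)M\succeq e^{-24\eta_k}M .
$$
Together with (17), this yields
$$
\sqrt{\tilde F}\le e^{12\eta_k}\|g'\|_{M^{-1}}+4\omega_k^2\sqrt{\sigma_k}. \tag{22}
$$

We now absorb the last term of (22). We have $\tilde M\preceq(1+\nu/\bar\mu)\tilde J\preceq R\tilde J$, so $\tilde F\ge E_{k+1}/R\ge\varepsilon_b/R$. By (21), $\sigma_k\le K^2\tilde F$. Also $4K\omega_k\le4K\sqrt{2\delta}<0.006$, so that $4K\omega_k^2\le\eta_k/4$. Thus (22) implies
$$
\tilde F\le e^{25\eta_k}\,g'^\top M^{-1}g',
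$$
and in particular $g'\ne0$.

This holds for both shifts. Writing $\Psi_k=\Psi(J_k,P_k,g_k)$, we obtain from Lemma 3.4(ii)
$$
\Psi_{k+1}\ge e^{-25\eta_k}\Big(\Psi_k+\Big(\frac{d^2}{2\Lambda}-2\Big)\frac1{\sigma_k}\Big).
$$
Since $d^2\ge16L$, we have $d^2/(2\Lambda)-2\ge0.37\,d^2/L$. By (16), any product of the factors $e^{-25\eta_k}$ over distinct steps is at least $0.89$. The Cauchy–Schwarz inequality and (21) then give
$$
\Psi_b\ge0.32\,\frac{d^2}{L}\sum_{k=a}^{b-1}\frac1{\sigma_k}\ge0.32\,\frac{d^2}{L}\,\frac{t^2}{\sum_{k=a}^{b-1}\sigma_k}\ge1.26\,\frac{\kappa+d^2}{L\varepsilon_b}.
$$
On the other hand, (9) and $E_b\ge\varepsilon_b$ give
$$
\Psi_b\le\Big(\frac1{0.9\mu}+\frac{d^2}{2\Lambda}\Big)\frac1{\varepsilon_b}\le1.12\,\frac{\kappa+d^2}{L\varepsilon_b}.
$$
This is a contradiction. ∎

**Remark 4.1**
The number $\kappa$ is controlled by the indicator $\xi_j=\lambda_{j+1}/(\lambda_{j+1}-\lambda_j)$ of [1]. Suppose that
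$$
c_1A^{-1}\preceq\hat P_0\preceq c_2A^{-1},\qquad 0<c_1\le1\le c_2,\qquad \lambda_{j+1}\le2\lambda_j .
$$
Then (A.1) holds at every $u_0$ with $\delta\le1/4$, with
$$
\mu=\frac{c_1}{2\xi_j},\qquad L=2c_2,\qquad \kappa=4\xi_j\,\frac{c_2}{c_1}.
$$
To see this, let $C=J_0+\theta_0I$ on $u_0^\perp$. The bound $J_0\succeq\gamma'I$ gives $C/(2\xi_j)\preceq J_0\preceq C$. Block inversion gives $\Pi_0A^{-1}\Pi_0=(C-g_0g_0^\top/\theta_0)^{-1}$ and $\theta_0-g_0^\top C^{-1}g_0\ge\lambda_j$. Hence
$$
C^{-1}\preceq\Pi_0A^{-1}\Pi_0\preceq(\theta_0/\lambda_j)C^{-1}\preceq2C^{-1}.
$$
Finally, $\gamma\,u_0^\top\hat P_0u_0\le c_2\gamma/\lambda_j\le c_2$.

## 5. ALGORITHMIC CONSEQUENCES

**Corollary 5.1**
Assume (A.1) and (A.3), with $K\le\ell/2$ and $8L\le\ell\le\sqrt\kappa$. Put $x=K\ell/\sqrt\kappa$.

(i) One sweep gives $\varepsilon_K\le\varepsilon_0\exp\big(-\tfrac1{84}\min\{x,x^2\}\big)$.

(ii) Let the preconditioner be reset to $\hat P_0$ after every sweep, and let (A.1) hold with the same $\mu$ and $L$ at every reset. For $0<\epsilon\le1/2$, the number of PCG iterations needed to reduce the eigenvalue error by the factor $\epsilon$ is
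$$
O\Big(\Big(\frac{\kappa}{K\ell}+\sqrt\kappa\Big)\log\frac1\epsilon\Big),
$$
with an absolute implied constant.

*Proof*
We have $d>\ell/2\ge4L$, so (A.2) holds, and $d^2/(4(\kappa+d^2))\ge\ell^2/(20\kappa)$. Take $t=\min\{K,\lfloor\sqrt\kappa/\ell\rfloor\}$, so that
$$
\min\{K\ell,\sqrt\kappa/2\}\le t\ell\le\sqrt\kappa .
$$
By (20), each block of $t$ steps within a sweep lowers the logarithm of the error by at least $t^2\ell^2/(21\kappa)$. A sweep contains at least $K/(2t)$ disjoint blocks, which proves (i).

Condition (A.3) persists from sweep to sweep because the errors decrease. For (ii), $O\big(\kappa(t\ell)^{-2}\log(1/\epsilon)\big)$ blocks suffice. Counting the steps left over at the end of a sweep, each block costs at most $2t\ell$ iterations. ∎

With $K=\lfloor\ell/2\rfloor$, an inner budget of order $\max\{L,\kappa^{1/4}\}$ therefore gives the local complexity $O(\sqrt\kappa\log(1/\epsilon))$. By the next section, a fixed preconditioner can require a budget of order $\kappa^{1/2}$ for this.

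The matrix $\hat P_0$ may be the tuned preconditioner of [1], provided it is SPD. The two devices then enter the bound separately: tuning acts on $\kappa$, and the BFGS pairs multiply $\ell$.

### 5.1. Scope of the result

The implementation in [1] overwrites the oldest pair when the memory is full. It coincides with our recursion during the first $k_{\max}+1$ steps. For later steps, Corollary 5.1(ii) covers only the variant that discards all pairs together. We also do not analyze steps stopped before $\ell$ iterations by a dynamic exit test.

The default values $\ell=20$ and $k_{\max}=5$ of [1] satisfy (A.2) when $L\le3.75$. Our constants, however, are not optimized. For large $\kappa$, the bound (20) improves on the classical bound for a fixed preconditioner only when $K>16\ell^2/d^2$. It determines the order of the gain and does not predict the iteration counts in [1].

## 6. SHARPNESS OF THE BOUNDS

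We use the classical worst-case examples for CG [15]. The initial preconditioner is $A^{-1}$, which satisfies the tuning condition $\hat P_0AV=V$ for every $V$.

**Proposition 6.1**
Let $\xi\ge4$, $\kappa=4\xi$ and $N\ge1$. There are an SPD matrix $A$ and a vector $e\perp v_1$ with the following properties. Take $\hat P_0=A^{-1}$ and $u_0=(v_1+\tau e)/\|v_1+\tau e\|$. For small $\tau$, (A.1) holds with $L=2$ and $L/\mu=\kappa$. Moreover:

(a) If $N=K\ell$ and the update (1) is used, then, with $x=K\ell/\sqrt\kappa$,
$$
\lim_{\tau\to0}\varepsilon_K/\varepsilon_0\ge\exp\big(-64\min\{x,x^2\}\big).
$$

(b) If $N=\ell$ and no update is used, then for every $k$,
$$
\lim_{\tau\to0}\varepsilon_k/\varepsilon_0\ge\exp\big(-64\,k\ell^2/\kappa\big).
$$

*Proof*
Let $t_0<\dots<t_N$ be the extreme points of the degree $N$ Chebyshev polynomial of $[1/\xi,1/2]$. Put $a_i=1/(1-t_i)$ and $A=\operatorname{diag}(1,a_0,\dots,a_N)$. Then $\xi_1=\xi$, and Remark 4.1 gives (A.1).

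Consider first the iteration on $v_1^\perp$ with the fixed matrix $J=\operatorname{diag}(a_i-1)$, with $P_0=\operatorname{diag}(1/a_i)$ and $g_0=-Je$. Here $P_0J=\operatorname{diag}(t_i)$. Choose $e$ so that $(a_i-1)t_ie_i^2=m_i$, where $m_0=m_N=1/2$ and $m_i=1$ otherwise.

We have $\sum_i(-1)^im_i\pi(t_i)=0$ for every polynomial $\pi$ of degree less than $N$. Hence the scaled Chebyshev polynomial satisfies the Galerkin conditions. Thus $N$ PCG iterations multiply each error component by $\pm1/T$, where
$$
T=\cosh(Ny),\qquad \cosh y=\frac{\xi+2}{\xi-2}.
$$
Since $y^2\le8/(\xi-2)\le64/\kappa$,
$$
\log T^2\le\min\{N^2y^2,2Ny\}\le64\min\{N^2/\kappa,\ N/\sqrt\kappa\}.
$$

In case (b), the relative sizes of the error components are reproduced at each restart. Therefore $E_k=T^{-2k}E_0$.

In case (a), let $\mathcal K_i=\mathcal K_i(P_0J,P_0g_0)$ and suppose that $s_0,\dots,s_{k-1}\in\mathcal K_{k\ell}$. By (1), the range of $P_k-P_0$ lies in the span of the vectors $s_i$ and $P_0g_i$ with $i<k$, hence in $\mathcal K_{k\ell+1}$. Thus $P_kg_k\in\mathcal K_{k\ell+1}$, and $P_kJ$ maps $\mathcal K_i$ into $\mathcal K_{i+1}$ for $i\ge k\ell$. It follows that $s_k\in\mathcal K_{(k+1)\ell}$. The optimality of unrestarted PCG gives $E_K\ge T^{-2}E_0$.

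In both cases no inner residual vanishes, so all denominators in PCG and in (1) are nonzero. By continuity and induction on $k$, the quantities $g_k/\tau$, $s_k/\tau$, $P_k$ and $\varepsilon_k/\tau^2$ of the Newton iteration tend, as $\tau\to0$, to $g_k$, $s_k$, $P_k$ and $E_k$ of the fixed-matrix iteration. This proves (a) and (b). ∎

Part (a) matches Corollary 5.1(i) up to the constant. Part (b) shows that the tuning condition alone does not prevent a cost of order $\xi_j/\ell$ inner iterations per digit.

## 7. CONCLUSIONS

The residual-based BFGS formula was introduced as an approximation valid when Newton's method converges rapidly. We have shown that it is an acceleration mechanism in the opposite regime, where the inner solver is stopped far from convergence. Under the local assumptions of Corollary 5.1, a sweep of $K\le\ell/2$ steps attains the Chebyshev rate of degree $K\ell$ up to a constant in the exponent, and this order is optimal.

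Two questions remain open. One is whether the rate persists when $K$ is much larger than $\ell$, where our count of the large eigenvalues created by the update no longer suffices. The other is whether it persists when the oldest pair is overwritten at every step.
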